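# A short convergence proof for an inertial Tseng method for monotone bilevel split variational inequalities under a multiplier bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the strong convergence theorem of Rabie, Olona and Ali for an inertial Tseng method with half-space projections in Hilbert spaces. The operators are Lipschitz continuous, monotone at the lower level and strongly monotone at the upper level. The constraints are convex with Lipschitz gradients. As in the original proof, the solution must have Lagrange multipliers that are not too large, and we allow a wider range for them and for the step-size parameters. The argument needs no preliminary bound on the iterates and no lemma on real sequences. We correct the misprints in the algorithm, and show by two examples that the theorem fails if the multiplier hypothesis is omitted.

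**Keywords:** Bilevel split variational inequality, Tseng's method, half-space projection, strong convergence

**MSC Classification:** 47H05, 47J20, 47J25, 65K15

## 1 Introduction

Let $H$ be a real Hilbert space, let $D\subset H$ be nonempty, closed and convex, and let $G:H\to H$. The variational inequality problem (VIP) is:

$$\text{find } q\in D \text{ such that } \langle Gq,x-q\rangle\ge 0\quad\text{for all } x\in D. \tag{1}$$

We write $VI(D,G)$ for its solution set. For monotone Lipschitz $G$, the extragradient method of Korpelevich [1] solves (1) with two projections onto $D$ per iteration. The method of Tseng [2] needs only one:

$$y_n=P_D(x_n-\lambda Gx_n),\qquad x_{n+1}=y_n-\lambda(Gy_n-Gx_n). \tag{2}$$

Even this projection may be expensive. When $D$ is a sublevel set of a convex function, one can follow Fukushima [3] and project onto the half-space obtained by linearizing the constraint. This idea was developed for monotone Lipschitz operators in [4, 5].

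Censor, Gibali and Reich [6] introduced the split VIP, in which a bounded linear operator $T:H_1\to H_2$ links two problems of the form (1). Its solution set is

$$\Gamma=\{x\in VI(C,B): Tx\in VI(Q,A)\}. \tag{3}$$

The bilevel split VIP (BSVIP), studied by Anh et al. [7] and Huy et al. [8], selects a point of $\Gamma$ by means of a strongly monotone operator $F$:

$$\text{find } p\in\Gamma \text{ such that } \langle Fp,x-p\rangle\ge0\quad\text{for all } x\in\Gamma. \tag{4}$$

Recently, Rabie, Olona and Ali [9] proposed an inertial Tseng method for (4) that projects only onto half-spaces. Their main result, [9, Theorem 11], is its strong convergence.

Their proof follows the usual three-stage plan. One bounds the iterates, derives a recursion for $\|x_n-p\|^2$, and then applies a lemma on real sequences, such as those of Xu [10], Maingé [11] or Saejung and Yotkaew [12]. A concise instance of this plan is the proof by Khatibzadeh and Mohebbi [13, Theorem 2.3] for Halpern iterations of strongly quasi-nonexpansive sequences; see also Aoyama and Kohsaka [14]. Other close results are [15, Theorem 2.17] and [16, Theorem 3.3]. The first assumes that vanishing residuals force the distance to the constraint set to vanish. The second is finite-dimensional and uses its own lemma on real sequences.

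The purpose of this paper is to prove the theorem of [9] more simply. The proof has the following features.

1. The three stages are replaced by one direct argument. For every $r>0$ and all large $n$, either $x_{n+1}$ lies within $2r$ of $p$, or the distance to $p$ drops by at least a fixed multiple of the upper-level step size. These step sizes have infinite sum, so convergence follows at once.
2. One inequality for the Tseng step gives both the distance estimate and the identification of weak limits, in both spaces and without case distinctions. Only the textbook facts of Section 2 are quoted.
3. In [9], the step-size parameters $\mu,\delta$ and the multipliers $\tau,\tau_1$ are all below $\frac12$. We need only $\mu\max\{1,2\tau\}<1$ and $\delta\max\{1,2\tau_1\}<1$.

Several ingredients are known. The distance estimate is Tseng's [2], the control of infeasibility by a multiplier comes from [4, 5, 9], and weak limits are identified by Minty's argument [17]. The contraction estimate for $I-\alpha F$ is standard in Yamada's hybrid steepest descent method [18]. Bounding a residual divided by the step size is also a familiar device; see [19] for a recent instance. Showing that the iterates enter a ball and stay there is classical for subgradient methods [20]. Our contribution is to combine these so that the single inequality (19) below supplies boundedness, a vanishing residual and the final contradiction.

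Section 2 recalls the facts we use. Section 3 states the assumptions and the algorithm and compares them with those of [9]. Section 4 contains the proof, Section 5 gives the examples, and Section 6 concludes.

## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. An operator $G$ on $H$ is *monotone* if $\langle Gx-Gy,x-y\rangle\ge0$ for all $x,y$. It is *$\kappa$-strongly monotone*, with $\kappa>0$, if this inner product is always at least $\kappa\|x-y\|^2$.

Expanding both squares on the left about $y$ gives, for all $s,z,y,q\in H$,

$$\|s-q\|^2-\|z-q\|^2=\|s-y\|^2-\|z-y\|^2+2\langle s-z,y-q\rangle. \tag{5}$$

The metric projection onto a nonempty closed convex set $D$ satisfies

$$\langle u-P_Du,\,P_Du-x\rangle\ge0\qquad(u\in H,\ x\in D). \tag{6}$$

A differentiable convex function $g:H\to\mathbb R$ satisfies

$$g(x)+\langle g'(x),y-x\rangle\le g(y)\qquad(x,y\in H), \tag{7}$$

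and is therefore weakly lower semicontinuous. Finally, bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and bounded linear operators preserve weak convergence.

## 3 The Algorithm

**Assumption 1.**

*Condition A.*

1. $H_1,H_2$ are real Hilbert spaces, $C=\{x\in H_1:k(x)\le0\}$ and $Q=\{x\in H_2:h(x)\le0\}$. The functions $k,h$ are convex and differentiable, with Lipschitz continuous gradients.
2. $A:H_2\to H_2$ and $B:H_1\to H_1$ are monotone and Lipschitz continuous.
3. $F:H_1\to H_1$ is $\kappa$-strongly monotone and $L$-Lipschitz continuous, and $T:H_1\to H_2$ is bounded and linear.
4. Problem (4) has a solution $p$. It is unique, since two solutions $p,p'$ satisfy $\langle Fp-Fp',p-p'\rangle\le0$.

*Condition B.*

1. The positive sequences $\{\alpha_n\}$ and $\{\epsilon_n\}$ satisfy $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\epsilon_n/\alpha_n\to0$.
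2. There are multipliers $\tau,\tau_1\ge0$ with
$$ATp=-\tau h'(Tp),\quad \tau h(Tp)=0,\qquad Bp=-\tau_1k'(p),\quad \tau_1k(p)=0, \tag{8}$$
and the parameters $\mu,\delta>0$ satisfy
$$\mu\max\{1,2\tau\}<1,\qquad \delta\max\{1,2\tau_1\}<1. \tag{9}$$

**Algorithm 2** (Rabie, Olona and Ali [9, Algorithm 7]). Choose $x_0,x_1\in H_1$, $\lambda_1,\nu_1>0$ and a small $\epsilon>0$. A quotient with zero denominator is read as $+\infty$. For $n\ge1$, perform the following steps.

**Step 1.** Choose $\vartheta_n\ge0$ with $\vartheta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and set
$$w_n=x_n+\vartheta_n(x_n-x_{n-1}).$$

**Step 2.** With $Q_n=\{x\in H_2:h(Tw_n)+\langle h'(Tw_n),x-Tw_n\rangle\le0\}$, set
$$y_n=P_{Q_n}(Tw_n-\lambda_nATw_n),\qquad z_n=y_n-\lambda_n(Ay_n-ATw_n),$$
$$\lambda_{n+1}=\min\left\{\lambda_n,\ \frac{\mu\|Tw_n-y_n\|}{\|ATw_n-Ay_n\|+\|h'(Tw_n)-h'(y_n)\|}\right\}.$$

**Step 3.** With $r_n=z_n-Tw_n$, set $v_n=w_n+\gamma_nT^*r_n$, where
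$$\gamma_n\ge\epsilon,\qquad \gamma_n\|T^*r_n\|^2\le\|r_n\|^2. \tag{10}$$

**Step 4.** With $C_n=\{x\in H_1:k(v_n)+\langle k'(v_n),x-v_n\rangle\le0\}$, set
$$u_n=P_{C_n}(v_n-\nu_nBv_n),\qquad t_n=u_n-\nu_n(Bu_n-Bv_n),$$
$$\nu_{n+1}=\min\left\{\nu_n,\ \frac{\delta\|v_n-u_n\|}{\|Bv_n-Bu_n\|+\|k'(v_n)-k'(u_n)\|}\right\}.$$

**Step 5.** Set $x_{n+1}=t_n-\alpha_nFt_n$.

The algorithm is well defined. Indeed, $Q\subset Q_n$ and $C\subset C_n$ by (7), and $\gamma_n=\epsilon$ satisfies (10) whenever $\epsilon\|T\|^2\le1$.

**Remark 1.** Every choice of $\vartheta_n$ and $\gamma_n$ allowed in [9] is covered, since $\gamma_n$ has no effect when $r_n=0$. We have corrected two misprints. The definition of $C_n$ in [9] has $v_n$ in place of $k(v_n)$. Also, Step 5 is printed there with a plus sign, although the proof uses the minus sign. With the plus sign, the data $A=B=0$, $h=k\equiv-1$, $F=I$, $\vartheta_n=0$ give $x_{n+1}=(1+\alpha_n)x_n$, which diverges for $x_1\neq0$.

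**Remark 2.** Condition B of [9] requires $\mu,\delta,\tau,\tau_1\in(0,\frac12)$, which implies (9). The numbers $\tau,\tau_1$ do not occur in the algorithm and receive their meaning in the proof of [9, Lemma 9]. There, either $ATp=0$, or $h(Tp)=0$ and $ATp=-\tau h'(Tp)$; the number $\tau_1$ plays the same role for $B$ and $k$. This is (8), with multiplier $0$ in the first case.

Thus Assumption 1 covers the hypotheses used in [9]. If $\tau,\tau_1$ are instead read as numbers unrelated to the problem, then [9, Theorem 11] is false, as Section 5 shows.

## 4 Convergence Analysis

Steps 2 and 4 are the same operation on different data, so we study it once, for an arbitrary input sequence.

**Lemma 3.** *Let $G:H\to H$ be monotone and Lipschitz continuous, let $g:H\to\mathbb R$ be convex with Lipschitz continuous gradient, and put $D=\{x:g(x)\le0\}$. Let $q\in D$, $\tau\ge0$ and $\mu>0$ satisfy*
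$$Gq=-\tau g'(q),\qquad \tau g(q)=0,\qquad \mu\max\{1,2\tau\}<1.$$
*Given $\{s_n\}\subset H$ and $\lambda_1>0$, define $y_n,z_n,\lambda_{n+1}$ by Step 2 with $(G,g,s_n)$ in place of $(A,h,Tw_n)$. Then:*

*(a) there is $c>0$ such that $\|z_n-q\|^2\le\|s_n-q\|^2-c\|s_n-z_n\|^2$ for all large $n$;*

*(b) if $s_n\rightharpoonup\bar s$ and $s_n-z_n\to0$ along a subsequence, then $\bar s\in VI(D,G)$.*

*Proof.* Let $M>0$ bound the sum of the Lipschitz constants of $G$ and $g'$. The sequence $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/M\}$. Hence it has a positive limit, and $\lambda_n/\lambda_{n+1}\to1$.

Fix $\theta$ with $\mu\max\{1,2\tau\}<\theta<1$, and drop the index $n$. Since $\|z-y\|=\lambda\|Gs-Gy\|$, the step-size rule gives, for all large $n$,

$$\|z-y\|+2\tau\lambda\|g'(s)-g'(y)\|\le\theta\|s-y\|. \tag{11}$$

The point $y$ is the projection of $s-\lambda Gs$ onto the set $\{x:g(s)+\langle g'(s),x-s\rangle\le0\}$, which contains $D$. As $y$ lies in this set, (7) gives

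$$g(y)\le g(s)+\langle g'(y),y-s\rangle\le\langle g'(y)-g'(s),y-s\rangle. \tag{12}$$

Moreover, $s-z=(s-\lambda Gs-y)+\lambda Gy$. So (6) and monotonicity give

$$\langle s-z,y-x\rangle\ge\lambda\langle Gy,y-x\rangle\ge\lambda\langle Gx,y-x\rangle\qquad(x\in D). \tag{13}$$

(a) By (7), we have $\langle Gq,y-q\rangle=-\tau\langle g'(q),y-q\rangle\ge-\tau g(y)$. Insert (13) with $x=q$ into (5), and then use (12) and (11):

$$\begin{aligned}
\|s-q\|^2-\|z-q\|^2&\ge\|s-y\|^2-\|z-y\|^2-2\tau\lambda g(y)\\
&\ge\|s-y\|^2-\|s-y\|\big(\|z-y\|+2\tau\lambda\|g'(s)-g'(y)\|\big)\\
&\ge(1-\theta)\|s-y\|^2.
\end{aligned}$$

Since $\|s-z\|\le2\|s-y\|$ by (11), we may take $c=(1-\theta)/4$.

(b) By (11), $(1-\theta)\|s-y\|\le\|s-z\|$. Along the subsequence, therefore, $s_n-y_n\to0$ and $y_n\rightharpoonup\bar s$. Passing to the limit in (12) and (13) gives $g(\bar s)\le0$ and $\langle Gx,x-\bar s\rangle\ge0$ for all $x\in D$. Replace $x$ by $\bar s+\sigma(x-\bar s)$ with $0<\sigma<1$, divide by $\sigma$, and let $\sigma\to0$. This yields $\langle G\bar s,x-\bar s\rangle\ge0$ for all $x\in D$. ∎

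Next we consider the progress towards $p$ made by Steps 2–4 together,
$$d_n=\|w_n-p\|-\|t_n-p\|.$$

**Lemma 4.** *Under Assumption 1, $d_n\ge0$ for all large $n$. If $d_n\to0$ and $t_n\rightharpoonup x^*$ along a subsequence, then $x^*\in\Gamma$.*

*Proof.* Lemma 3 applies to Step 2 with $q=Tp$ and to Step 4 with $q=p$. Let $c$ be the smaller of the two constants. By (10),

$$\|v_n-w_n\|^2\le\gamma_n\|r_n\|^2. \tag{14}$$

Hence, for large $n$,

$$\begin{aligned}
\|v_n-p\|^2-\|w_n-p\|^2&\le2\gamma_n\langle Tw_n-Tp,r_n\rangle+\gamma_n\|r_n\|^2\\
&=\gamma_n\big(\|z_n-Tp\|^2-\|Tw_n-Tp\|^2\big)\le-c\gamma_n\|r_n\|^2.
\end{aligned}$$

Adding the estimate of Lemma 3(a) for Step 4, we obtain

$$c\big(\gamma_n\|r_n\|^2+\|v_n-t_n\|^2\big)\le\|w_n-p\|^2-\|t_n-p\|^2=d_n\big(d_n+2\|t_n-p\|\big). \tag{15}$$

In particular $\|t_n-p\|\le\|w_n-p\|$, that is, $d_n\ge0$.

Along the given subsequence, the right side of (15) tends to $0$. By (14) and $\gamma_n\ge\epsilon$, so do $v_n-t_n$, $v_n-w_n$ and $r_n$. Thus $v_n\rightharpoonup x^*$ and $Tw_n\rightharpoonup Tx^*$. Lemma 3(b) gives $x^*\in VI(C,B)$ and $Tx^*\in VI(Q,A)$. ∎

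**Theorem 5.** *Under Assumption 1, every sequence $\{x_n\}$ generated by Algorithm 2 converges strongly to the solution $p$ of (4).*

*Proof.* Put $a_n=\|x_n-p\|$, $b_n=\|t_n-p\|$ and $\rho=\kappa/2$. Step 1 gives $b_n+d_n\le a_n+\epsilon_n$. Step 5 gives $x_{n+1}-p+\alpha_nFp=t_n-p-\alpha_n(Ft_n-Fp)$. Since $\alpha_n\to0$, it follows that, for large $n$,

$$\|x_{n+1}-p+\alpha_nFp\|\le\sqrt{1-2\kappa\alpha_n+L^2\alpha_n^2}\;b_n\le(1-\rho\alpha_n)b_n. \tag{16}$$

Fix $r>0$. We claim that

$$a_{n+1}\le\max\{2r,\ a_n-\rho r\alpha_n\}\qquad\text{for all large } n. \tag{17}$$

The claim proves the theorem. Indeed, as $\sum_n\alpha_n=\infty$, the inequality $a_{n+1}\le a_n-\rho r\alpha_n$ cannot hold for all large $n$. So $a_m\le2r$ for arbitrarily large $m$, and (17) then keeps all later terms at most $2r$. Since $r$ is arbitrary, $a_n\to0$.

Suppose that the inequality in (17) fails for infinitely many $n$, and consider only such indices, taken large. Then $a_{n+1}>2r$ and $a_n-a_{n+1}<\rho r\alpha_n$. Taking the inner product of the vector in (16) with the unit vector $e_n=(x_{n+1}-p)/a_{n+1}$ gives

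$$a_{n+1}+\alpha_n\langle Fp,e_n\rangle\le(1-\rho\alpha_n)b_n\le a_n+\epsilon_n-d_n-\rho\alpha_nb_n. \tag{18}$$

Therefore

$$\frac{d_n}{\alpha_n}+\rho b_n+\langle Fp,e_n\rangle\le\rho r+\frac{\epsilon_n}{\alpha_n}. \tag{19}$$

The first two terms are nonnegative and the third is at least $-\|Fp\|$. Hence $d_n/\alpha_n$ and $b_n$ are bounded. So $d_n\to0$ and, along a further subsequence, $t_n\rightharpoonup x^*$. By Lemma 4, $x^*\in\Gamma$.

Along this subsequence $x_{n+1}-t_n=-\alpha_nFt_n\to0$, and so, by (4),
$$\langle Fp,x_{n+1}-p\rangle\to\langle Fp,x^*-p\rangle\ge0.$$
Because $a_{n+1}>2r$, these two limits give $\liminf b_n\ge2r$ and $\liminf\langle Fp,e_n\rangle\ge0$. Now (19) yields $2\rho r\le\rho r$, a contradiction. ∎

## 5 Examples

The following examples show that neither the bound on the multipliers nor their existence can be omitted. They are not needed for the proof.

In both, $H_1=H_2$, $T=I$, $A=0$, $h\equiv-1$ and
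$$\vartheta_n=0,\qquad \mu=\delta=\lambda_1=\nu_1=\tfrac14,\qquad \alpha_n=\tfrac1{n+1},\qquad \epsilon_n=\alpha_n^2.$$
The operator $B$ is constant and $k'$ is $1$-Lipschitz. Hence $v_n=x_n$, $t_n=u_n$ and $\nu_n=\frac14$ for all $n$. Condition A and item 1 of Condition B hold.

**Example 1 (a large multiplier).** On $\mathbb R^2$, let $F=I$, $B\equiv(16,0)$ and $k(a,b)=\varphi(b)-a$, where
$$\varphi(b)=\begin{cases}(1+b^2)/2,&|b|\le1,\\ |b|,&|b|\ge1.\end{cases}$$
The set $\Gamma$ consists of the point of $C$ with least first coordinate, namely $p=(\frac12,0)$. Condition (8) holds with $\tau=0$ and $\tau_1=16$, but (9) fails.

Suppose that $x_n=(-\beta,\sigma\beta)$ with $\beta\ge1$ and $\sigma=\pm1$. Then $C_n=\{(a,b):\sigma b\le a\}$, and
$$u_n=P_{C_n}(-\beta-4,\sigma\beta)=(-2,-2\sigma).$$
Starting from $x_1=(-1,1)$, induction gives
$$x_{n+1}=\frac{2n}{n+1}\big(-1,(-1)^n\big).$$
This sequence does not converge.

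**Example 2 (no multiplier).** On $\mathbb R$, let $Fx=x-1$, $B\equiv1$ and $k(x)=x^2/2$. Then $C=\Gamma=\{0\}$, and (8) fails because $k'(0)=0$. The iteration is $x_{n+1}=(1-\alpha_n)u_n+\alpha_n$.

Suppose that $x_n\to0$. If $x_n\ge0$, then $C_n$ is $(-\infty,x_n/2]$ or $\mathbb R$, so $u_n\le x_n-\frac14$. This can happen only finitely often, so $x_n<0$ for all large $n$. For these $n$ we have $C_n=[x_n/2,\infty)$ and $u_n=x_n/2$, whence $x_{n+1}\ge x_n+\alpha_n$. This contradicts $\sum_n\alpha_n=\infty$. Thus no starting point gives convergence to the solution.

## 6 Conclusion

We have proved the strong convergence of the method of Rabie, Olona and Ali for the monotone BSVIP, with its misprints corrected and its multiplier hypothesis made explicit and weakened. The proof consists of one lemma on the Tseng step, one lemma combining the two spaces, and the descent inequality (17). The examples show that a multiplier hypothesis is needed. We do not claim that the constants in (9) are optimal, and the argument gives no rate of convergence.
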